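\documentclass[reprint,amsfonts,amssymb,amsmath,nofootinbib,pra,twocolumn,floatfix]{revtex4-2}
\usepackage{amsthm,bm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\xv}{\bm{x}}
\newcommand{\zv}{\bm{z}}
\newcommand{\uv}{\bm{u}}
\newcommand{\omv}{\bm{\omega}}
\newcommand{\nuv}{\bm{\nu}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{On Dequantization of Quantum Kernels under Random Data-Loading Conventions}
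\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Before data enters a quantum kernel, one must choose the order of the features, their signs and their origins. We ask \textit{whether a quantum advantage can survive when these conventions are chosen at random}. We consider arbitrary circuits that upload each of $d$ features at most $L$ times, arbitrary regression or classification tasks, and predictors of polynomial kernel norm. For constant $L$, a single polynomial-time classical learner, which never sees the circuit, matches the true risk of the quantum kernel for all but an inverse-polynomial fraction of feature orders. If signs and origins are random too, random Fourier features (RFFs) from one explicit distribution do the same for every polynomial $L$, at quasi-polynomial cost. If only the origins are random, polynomially many RFFs from the diagonal of the kernel's Fourier transform suffice. No alignment, concentration or simulability assumption is needed. Lower bounds show that a learner without access to the circuit cannot extend the first result to unbounded $L$, and that no circuit-independent RFF distribution makes the second polynomial.
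\end{abstract}

\maketitle

\section{Introduction}

Quantum kernel (QK) methods~\cite{schuld2019,havlicek2019} have a provable advantage on some cryptographic tasks~\cite{liu2021}. On ordinary datasets they tend to be matched by simple classical models~\cite{slattery2022,florez2025}. Dequantization results try to explain when this must happen.

Random Fourier features (RFFs)~\cite{rahimi2007} were first used for this purpose on quantum neural networks~\cite{landman2022,sweke2023}. Sahebi \textit{et al.}~\cite{sahebi2025} extended the approach to QKs. They attach to each kernel a Fourier matrix $F$ and its diagonal distribution $q$, and they prove dequantization under alignment and concentration conditions on these objects. The conditions are hard to check, and concentration fails even for plain angle encoding. Yet in their experiment, a ``convolutional'' frequency distribution that ignores almost everything about the circuit outperforms the QK. They ask whether such kernel-independent distributions can dequantize quantum models.

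Our starting point is that moving the origin of the data changes only the phases of the off-diagonal entries of $F$. For most datasets the origin is a convention, as are the order and the signs of the features. The coordinates of an autoencoder's latent space, for example, come in no preferred order. This suggests a question: \textit{for how many of these conventions can a fixed quantum kernel beat classical learners on a fixed task?}

We show that the fraction is very small, whatever the width, depth and gates of the circuit and whatever the data distribution. Table~\ref{tab:main} lists the guarantees. The main technical result is that one convolutional distribution with random step sizes works for all circuits with polynomially many uploads. Its proof rests on a uniform approximation of permanents of cosine matrices. We also show what fails when fewer conventions are randomized. App.~\ref{app:related} discusses earlier work and the origin of our tools.

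\begin{table}[t]
\caption{\textbf{Summary of guarantees.} Each row matches the QK to within $\epsilon$ for all but a fraction $\delta$ of conventions. Here $B$ bounds the kernel norm and $\Lambda=\lceil36B^2/(\delta\epsilon^2)\rceil$. The size counts frequencies or features.}
\label{tab:main}
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Randomized & Circuit access & Size & Result\\
\midrule
Offsets & samples of $q$ & $\Lambda$ & Prop.~\ref{prop:off}\\
Order & none & $\Lambda(d+1)^{4L(L+1)}$ & Prop.~\ref{prop:ord}\\
All three & none & $\Lambda\binom{d+L}{L}$ & Prop.~\ref{prop:all}\\
All three & none & $e^{\OC(\log^7(dL\Lambda))}$ & Prop.~\ref{prop:all}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Inputs lie on the torus $\T^d$, where $\T=\mathbb{R}/2\pi\Z$ and $d\geq2$. A trigonometric polynomial is written $h(\uv)=\sum_{\nuv}\hat h(\nuv)e^{i\nuv\cdot\uv}$. Logarithms are natural, and $\OC(\cdot)$ hides absolute constants.

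\subsection{Classical Framework}

\paragraph*{Supervised Learning.}
A \textit{task} is a distribution of pairs $(\xv,y)$ together with a loss. We allow the square loss $(f(\xv)-y)^2$ with $|y|\leq1$, and the hinge loss $\max\{0,1-yf(\xv)\}$ with $y=\pm1$. The true risk $\RC[f]$ is the expected loss, so $\RC[0]\leq1$.

For a linear space $V$ of functions, put $\RC[V]=\inf_{f\in V}\RC[f]$. One least-squares problem or linear program on $\OC(\dim V/\epsilon^2)$ examples gives a predictor of expected risk at most $\RC[V]+\epsilon$ (Lem.~\ref{lem:erm}). It is therefore enough to construct small spaces of low risk.

\paragraph*{Random Fourier Features.}
Given a distribution $p$ on $\Z^d$, draw $\nuv_1,\dots,\nuv_D$ independently from $p$. The RFF space $V_{D,p}$ is spanned by the functions $\cos(\nuv_t\cdot\xv)$ and $\sin(\nuv_t\cdot\xv)$.

\subsection{Quantum Framework}

\paragraph*{Quantum Kernels.}
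A circuit $U(\xv)$ prepares a pure state $\rho(\xv)$ and defines the fidelity kernel $k(\xv,\xv')=\Tr[\rho(\xv)\rho(\xv')]$. We write $\|f\|_k$ for the norm of its reproducing kernel Hilbert space (RKHS).

\begin{assumption}\label{ass:enc}
Each feature $x_j$ enters the circuit through at most $L$ Pauli rotations $e^{-ix_jP/2}$. All other gates are arbitrary and independent of $\xv$.
\end{assumption}

This assumption is in force throughout. With $\Omega=\{-L,\dots,L\}^d$, it gives~\cite{schuld2021,sahebi2025}
\begin{equation}\label{eq:F}
k(\xv,\xv')=\sum_{\omv,\nuv\in\Omega}F_{\omv\nuv}\,e^{i(\omv\cdot\xv-\nuv\cdot\xv')},
\end{equation}
where $F$ is positive semi-definite with unit trace. The \textit{diagonal distribution} of Ref.~\cite{sahebi2025} is $q_{\omv}=F_{\omv\omv}$. Our risk bounds use only Eq.~\eqref{eq:F} and $k(\xv,\xv)=1$. They therefore also cover other Hamiltonian encodings with frequencies in $\Omega$.

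\paragraph*{Loading Conventions.}
A \textit{convention} $g$ consists of a permutation $\pi$, signs $\bm\sigma\in\{\pm1\}^d$ and offsets $\bm\varphi\in\T^d$. It acts by
\begin{equation}
(g\xv)_j=\sigma_jx_{\pi(j)}+\varphi_j .
\end{equation}
The same $g$ is applied to all training and test inputs, so no information is lost. We consider the group $G_{\rm off}$ of offsets, the group $G_{\rm ord}$ of permutations and the group $G_{\rm all}$ of all conventions, each with its uniform distribution.

Fix a norm bound $B\geq1$. The best risk available to the QK under $g$ is
\begin{equation}
\RC^\star(g)=\min_{\|f\|_k\leq B}\RC[f\circ g].
\end{equation}
Taking $B\in\OC(\poly(d))$ corresponds to the bounded RKHS norm condition of Ref.~\cite{sahebi2025}. For a group $G$, let $\RC_\delta$ be the least number such that $\Pr_{g\in G}[\RC^\star(g)\leq\RC_\delta]\geq\delta$.

\begin{definition}[Dequantization over a group]\label{def:deq}
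Let $\epsilon,\delta\in(0,1)$. A random space $V$ \textit{dequantizes $k$ over $G$} if, for every task,
\begin{equation}
\E\,\RC[V]\leq\RC_\delta+\epsilon .
\end{equation}
We call $V$ \textit{blind} if it is chosen without access to the circuit or the labels.
\end{definition}

Since $\Pr_g[\RC^\star(g)<\RC_\delta]\leq\delta$, the QK then beats $V$ by more than $\epsilon$ for at most a fraction $\delta$ of the conventions. The parameters enter our bounds only through
\begin{equation}
\Lambda=\left\lceil\frac{36B^2}{\delta\epsilon^2}\right\rceil .
\end{equation}

\section{Dequantization under Random Conventions}

The good conventions are unknown, and each may call for a different predictor. Convexity of the loss lets us merge these predictors into one.

\begin{lemma}\label{lem:avg}
Let $\bar k(\xv,\xv')=\E_{g\in G}\,k(g\xv,g\xv')$. For every task there is a function $\bar f$ with $\|\bar f\|_{\bar k}\leq B/\sqrt\delta$ and $\RC[\bar f]\leq\RC_\delta$.
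\end{lemma}

The proof is in App.~\ref{app:lemmas}. The averaged kernel $\bar k$ still depends on the circuit and may be hard to evaluate. The remaining problem is to compete with it without evaluating it.

\subsection{Random Offsets}

Averaging over offsets deletes the off-diagonal entries of $F$. This gives the diagonal distribution a direct meaning for every kernel.

\begin{proposition}[Dequantization over offsets]\label{prop:off}
The RFF space $V_{\Lambda,q}$ dequantizes $k$ over $G_{\rm off}$. One sample from $q$ can be produced with one coherent use each of $U(\xv)$ and its complex conjugate.
\end{proposition}

The proof is in App.~\ref{app:upper}. The number of frequencies depends on neither $d$ nor $L$, and $q$ may be arbitrarily flat. For comparison, the classification guarantee of Ref.~\cite{sahebi2025} needs $\sum_{\omv}\sqrt{q_{\omv}}$ to be polynomial. This sum equals $(1+2^{-1/2})^d$ for the kernel $\prod_j\cos^2((x_j-x_j')/2)$. Their guarantee, when it applies, holds for the given convention, so neither statement contains the other.

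A quantum computer may still be needed to draw the frequencies, but this can be done before any data is seen. The next two results remove that step.

\subsection{Random Order}

Let $s=2L+1$, and let $e_1,\dots,e_s$ be the functions $1$, $\cos\ell x$ and $\sin\ell x$ with $1\leq\ell\leq L$. Define functions $m_\tau$ by expanding, in formal variables $t_{\alpha\beta}$,
\begin{equation}\label{eq:mtau}
\prod_{j=1}^d\sum_{\alpha,\beta=1}^st_{\alpha\beta}\,e_\alpha(z_j)e_\beta(x_j)=\sum_\tau m_\tau(\zv,\xv)\,t^\tau .
\end{equation}
Here $\tau$ runs over the $s\times s$ tables of non-negative integers with sum $d$.

\begin{proposition}[Dequantization over orders]\label{prop:ord}
Draw unlabeled inputs $\zv_1,\dots,\zv_\Lambda$ from the task, and let $V$ be spanned by all the functions $m_\tau(\zv_i,\cdot)$. This blind space has dimension at most $\Lambda(d+1)^{4L(L+1)}$ and dequantizes every $k$ over $G_{\rm ord}$.
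\end{proposition}

The proof is in App.~\ref{app:upper}. For constant $L$, the features are computed in polynomial time by multiplying out Eq.~\eqref{eq:mtau}. Thus, for constant $L$ and polynomial $B$, $\epsilon^{-1}$ and $\delta^{-1}$, \textit{one polynomial-time classical learner matches every quantum kernel on every task, for all but a fraction $\delta$ of the feature orders}.

This gives a test that requires no Fourier analysis of the circuit. Shuffle the features once and train the QK with norm at most $B$. Except with probability $\delta$ over the shuffle, the classical learner comes within $\OC(\epsilon)$ of the true risk obtained.

\subsection{Random Offsets, Order and Signs}

When all conventions are random, ordinary RFFs from a fixed distribution suffice. Both distributions below are easy to sample and are mixtures of separable distributions.

\begin{definition}[Two universal distributions]\label{def:p}
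To sample $p_{\rm hist}$, draw a uniformly random probability vector on $\{0,\dots,L\}$. Draw $|\nu_1|,\dots,|\nu_d|$ independently from it, and attach independent random signs.

To sample the \textit{step distribution} $p_M$, draw $\ell,\ell'\in\{0,\dots,M\}$ and $n\in\{1,\dots,M\}$ uniformly. Independently for each $j$, set $\nu_j=\pm\ell\pm\ell'$ with probability $1/n$, using independent random signs, and set $\nu_j=0$ otherwise. The \textit{random convolutional distribution} $p_M^{*r}$ is the law of a sum of $r$ independent steps.
\end{definition}

The convolutional distribution of Ref.~\cite{sahebi2025} is obtained by fixing $(\ell,\ell',n)=(1,0,2)$ in every step.

\begin{proposition}[Universal RFF dequantization]\label{prop:all}
The space $V_{D,p}$ dequantizes every $k$ over $G_{\rm all}$ in each of the following cases.
\begin{itemize}
\item \textbf{Few uploads:} $p=p_{\rm hist}$ and $D=\Lambda\binom{d+L}{L}$.
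\item \textbf{Many uploads:} $p=p_M^{*r}$ and
\[
D=\exp\OC\bigl(\log^7(dL\Lambda)\bigr),
\]
for suitable $M=\OC(dL\log\Lambda)$ and $r=\OC(\log^6(dL\Lambda))$ that depend only on $d$, $L$ and $\Lambda$.
\end{itemize}
\end{proposition}

The proof is in Apps.~\ref{app:upper} and~\ref{app:perm}. The averaged kernel is a mixture of the normalized permanents
\begin{equation}\label{eq:kappa}
\kappa_{\omv}(\uv)=\E_\pi\prod_{i=1}^d\cos(\omega_iu_{\pi(i)}),\qquad\uv=\xv-\xv' .
\end{equation}
There are $\binom{d+L}{L}$ of them, which gives the first case. Their Fourier supports are disjoint, so no distribution dominates all of them exactly with a smaller factor. For $L=d$ this factor is exponential.

The second case avoids this cost by dominating approximations of the $\kappa_{\omv}$. The permanent is negligible unless the matrix $\cos(\omega_iu_j)$ is close to a sign matrix of rank one, and near such a matrix a short expansion is accurate. Additive relations among the integers $\omega_i$ let us detect this situation with polylogarithmically many convolution steps. The approximations use frequencies outside $\Omega$, whereas Ref.~\cite{sahebi2025} samples within $\Omega$.

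\section{Limits of the Guarantees}

The following statements are proved in App.~\ref{app:lower}. They use the square loss and $B=\sqrt2$, and they make no complexity assumption.

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{itemize}
\item \textbf{Fixed offsets, growing $L$:} Let $L=4t$. Consider any learner that does not see the circuit and uses at most $\frac12\binom{d+t}{t}$ examples. There are a kernel and a task on which its expected risk is at least $1/2$, while $\RC^\star=0$ for all orders and signs.
\item \textbf{Fixed offsets, Fourier features:} There are a kernel with $L=4$ and a task such that $\RC^\star=0$ for all orders and signs, while every linear model with $D$ integer frequencies has risk at least $1-2D(4/9)^d$.
\item \textbf{Fixed order:} For every blind $V$ of dimension at most $N$, there are a kernel with $L=1$ and a task such that $\RC^\star=0$ for all offsets and signs, while $\E\RC[V]\geq1-N2^{-d}$.
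\item \textbf{All conventions random:} Let $L=d$, $\delta=1/d$ and $\epsilon=1/4$. A blind space that dequantizes every $k$ over $G_{\rm all}$ needs dimension at least $d^{\,c\log d/\log\log d}$, for an absolute $c>0$ and all large $d$.
\end{itemize}
\end{proposition}

The quantity $\binom{d+t}{t}$ is superpolynomial whenever $t\to\infty$ with $d$. Hence constant $L$ is exactly the range in which a random order permits polynomial dequantization without the circuit. The second item explains why Prop.~\ref{prop:ord} does not use RFFs. The third shows that Prop.~\ref{prop:off} must use information about the circuit. The last rules out a polynomial bound for all $L$ in Prop.~\ref{prop:all}.

Exceptional conventions must also be allowed. Lem.~\ref{lem:embed} realizes any fidelity kernel on bit strings, including that of Ref.~\cite{liu2021}, with $L=4$ under one particular convention.

\section{Conclusion}

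For the encodings studied here, a large advantage of a quantum kernel with polynomial norm requires a rare match between the circuit and the way the data is loaded. With constantly many uploads, the feature order alone must be exceptional. With polynomially many uploads, a typical convention leaves room for at most a quasi-polynomial advantage. Trying polynomially many random conventions does not change this, by a union bound. The question of Ref.~\cite{sahebi2025} on kernel-independent sampling therefore has a positive answer for most conventions.

The results are asymptotic, and we have run no experiments. They do not cover a convention chosen from knowledge of the data, trained feature maps, or gates whose angles are products of features. Two quantitative gaps remain. For random orders, the exponent of $d$ lies between $\lfloor L/4\rfloor$ and $4L(L+1)$. For fully random conventions, we have not determined the best quasi-polynomial bound.

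\onecolumngrid
\appendix

\section{Related Work}\label{app:related}

\paragraph*{Dequantization.}
Refs.~\cite{landman2022,sweke2023,sahebi2025} obtain RFF guarantees from conditions on a Fourier spectrum. Other approaches use tensor-network structure~\cite{sweke2025,shin2025,asgrim2026} or a specific circuit family~\cite{iqp2026}; see Ref.~\cite{tanner2026} for a review. K\"ubler \textit{et al.}~\cite{kubler2021} argue from kernel spectra that an advantage requires knowledge of the problem to be built into the circuit. Our results make a related statement quantitative for every task. We are not aware of an earlier guarantee that covers all circuits in Assumption~\ref{ass:enc} and all data distributions.

\paragraph*{Symmetry.}
Permutation symmetry limits quantum query speedups~\cite{aaronson2014} and can make quantum systems simulable~\cite{anschuetz2023}. In our setting neither the circuit nor the task is assumed symmetric. Averaging a kernel over a group is a known device, used for lower bounds in Ref.~\cite{daniely2014}, and Lem.~\ref{lem:avg} is a version of it for quantiles.

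The closest classical result is due to Kothari and Livni~\cite{kothari2019}. They construct a universal kernel, with polynomial overhead, for the permutation-invariant kernels on $\{0,1\}^d$. For Boolean inputs, a version of Prop.~\ref{prop:ord} follows from their theorem and Lem.~\ref{lem:avg}. Their extension to real inputs treats dot-product kernels and does not cover Eq.~\eqref{eq:F}.

\paragraph*{Tools.}
Features anchored at unlabeled examples go back to Ref.~\cite{balcan2006}. The first case of Prop.~\ref{prop:all} is a counting argument of the kind used in de Finetti reductions~\cite{christandl2009}. The sampler for $q$ is standard Fourier sampling, and related access to the Fourier coefficients of a circuit appears in Ref.~\cite{barthe2025}. Roos~\cite{roos2015,roos2020} has studied approximations of normalized permanents by products and bounds in terms of small subpermanents. Lem.~\ref{lem:sens} is a sensitivity bound of the type used in Cayley graph sparsification~\cite{khanna2024}, proved by peeling as in Ref.~\cite{nagamochi1992}. We prove the versions we need. To our knowledge, Thm.~\ref{thm:perm} is new.

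\section{Some Useful Lemmas}\label{app:lemmas}

Let $\|\cdot\|_{L^2}$ be the norm for the input distribution of the task. Put $\bar B=B/\sqrt\delta$, so that $\bar B^2/\Lambda\leq\epsilon^2/36$.

If $\RC[f]\leq1$, both losses satisfy $\RC[f']\leq\RC[f]+2\|f-f'\|_{L^2}+\|f-f'\|^2_{L^2}$. For a random function $f'$, Jensen's inequality then gives
\begin{equation}\label{eq:stable}
\RC[f]\leq1\quad\text{and}\quad\E\|f-f'\|_{L^2}^2\leq\epsilon^2/9\quad\Longrightarrow\quad\E\,\RC[f']\leq\RC[f]+\epsilon .
\end{equation}
This applies to the function $\bar f$ of Lem.~\ref{lem:avg}, because $\RC_\delta\leq\RC[0]\leq1$.

\begin{lemma}[Learning in a fixed space]\label{lem:erm}
Let $\dim V\leq N$. Minimize the empirical risk over $V$ on $m$ independent examples, and clip the resulting function to $[-1,1]$. Its expected true risk is at most $\RC[V]+\OC(\sqrt{N/m})$.
\end{lemma}
\begin{proof}
The clipped class has pseudo-dimension at most $N$. A $[-1,1]$-valued class of pseudo-dimension $N$ has Rademacher complexity $\OC(\sqrt{N/m})$, by Haussler's covering bound and chaining~\cite{anthony1999}. Both losses are $4$-Lipschitz on $[-1,1]$. By symmetrization and contraction, the expected largest gap between true and empirical risk on this class is $\OC(\sqrt{N/m})$.

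Clipping never increases either loss. The empirical risk of the output is therefore at most that of any fixed $f\in V$, whose expectation is $\RC[f]$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:avg}]
Write $k(\xv,\xv')=\langle\phi(\xv),\phi(\xv')\rangle$ with $\phi$ continuous and valued in a finite-dimensional real space $H$. The risk of $\xv\mapsto\langle w,\phi(g\xv)\rangle$ is continuous in $(w,g)$. We may therefore choose a minimizer $w_g$ over $\|w\|\leq B$ measurably in $g$. Let $\mathcal E=\{g:\RC^\star(g)\leq\RC_\delta\}$, which has probability at least $\delta$, and put
\[
\bar f(\xv)=\E\bigl[\langle w_g,\phi(g\xv)\rangle\bigm|g\in\mathcal E\bigr].
\]
Convexity gives $\RC[\bar f]\leq\RC_\delta$.

The map that sends $\xv$ to the function $g\mapsto\phi(g\xv)$ in $L^2(G;H)$ is a feature map for $\bar k$. In this feature space, $\bar f$ has the weight vector $g\mapsto\mathbf 1_{\mathcal E}(g)w_g/\Pr[\mathcal E]$. Its squared norm is at most $B^2/\Pr[\mathcal E]\leq\bar B^2$.
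\end{proof}

The next lemma turns an approximation of the averaged kernel into an RFF guarantee. The approximation need not be positive definite.

\begin{lemma}[Approximate domination]\label{lem:dom}
Suppose $\bar k(\xv,\xv')=\kappa(\xv-\xv')$. Let $p$ be a finitely supported distribution, and let $h$ be a trigonometric polynomial with
\[
\sup_{\uv}|\kappa(\uv)-h(\uv)|\leq1/\Lambda,\qquad|\hat h(\nuv)|\leq Ap(\nuv)\quad\text{for all }\nuv .
\]
Then $V_{D,p}$ dequantizes $k$ over $G$ whenever $D\geq A\Lambda$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the compact convex set of functions $\operatorname{Re}\sum_{\nuv}p(\nuv)w_{\nuv}e^{i\nuv\cdot\xv}$ with $\sum_{\nuv}p(\nuv)|w_{\nuv}|^2\leq A\bar B^2$. Take a real signed measure $\mu$ on $\T^d$ of total variation at most one, and put $\mu_{\nuv}=\int e^{i\nuv\cdot\xv}d\mu$. Cauchy--Schwarz in the RKHS of $\bar k$ gives
\[
\int\bar f\,d\mu\leq\bar B\Bigl(\iint\kappa(\xv-\xv')\,d\mu\,d\mu\Bigr)^{1/2}
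\leq\bar B\Bigl(\frac1\Lambda+A\sum_{\nuv}p(\nuv)|\mu_{\nuv}|^2\Bigr)^{1/2}
\leq\frac\epsilon6+\sup_{f\in\mathcal C}\int f\,d\mu .
\]
By the Hahn--Banach theorem, some $f\in\mathcal C$ is uniformly within $\epsilon/6$ of $\bar f$.

Let $w$ be the weights of this $f$. As in Ref.~\cite{rahimi2008}, the function $f_D=D^{-1}\sum_t\operatorname{Re}(w_{\nuv_t}e^{i\nuv_t\cdot\xv})\in V_{D,p}$ is an unbiased estimate of $f$. Its variance at each point is at most $A\bar B^2/D\leq\epsilon^2/36$. Hence $\E\|\bar f-f_D\|_{L^2}^2\leq\epsilon^2/18$, and Eq.~\eqref{eq:stable} applies.
\end{proof}

\section{Proofs of the Dequantization Results}\label{app:upper}

\subsection{Proof of Prop.~\ref{prop:off}}

An offset multiplies $F_{\omv\nuv}$ by $e^{i(\omv-\nuv)\cdot\bm\varphi}$. Hence $\bar k(\xv,\xv')=\sum_{\omv}q_{\omv}e^{i\omv\cdot(\xv-\xv')}$. Apply Lem.~\ref{lem:dom} with $h=\kappa$, $p=q$ and $A=1$.

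For the sampler, write $\rho(\xv)=\sum_{\omv\in\Omega}\rho_{\omv}e^{i\omv\cdot\xv}$. Then $q_{\omv}=\Tr[\rho_{\omv}\rho_{\omv}^\dagger]$. With $s=2L+1$, prepare
\[
s^{-d/2}\sum_{\xv\in(2\pi/s)\Z_s^d}\ket{\xv}\otimes U(\xv)\ket0\otimes\overline{U(\xv)}\ket0
=\sum_{\omv\in\Omega}\Bigl(s^{-d/2}\sum_{\xv}e^{i\omv\cdot\xv}\ket{\xv}\Bigr)\otimes\operatorname{vec}(\rho_{\omv}).
\]
The states in parentheses form the Fourier basis of the first register. A measurement in this basis returns $\omv$ with probability $q_{\omv}$. \qed

\subsection{Proof of Prop.~\ref{prop:ord}}

By Eq.~\eqref{eq:F}, $k(\zv,\xv)$ is a real linear combination of products $\prod_je_{\alpha_j}(z_j)e_{\beta_j}(x_j)$. The average of such a product over permutations is a multiple of $m_\tau(\zv,\xv)$, where $\tau_{\alpha\beta}$ counts the indices $j$ with $(\alpha_j,\beta_j)=(\alpha,\beta)$. Thus $\bar k(\zv_i,\cdot)\in V$ for every $i$. The number of tables is at most $(d+1)^{s^2-1}=(d+1)^{4L(L+1)}$.

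Take $\bar f$ from Lem.~\ref{lem:avg}, and define the Kaczmarz iterates in $V$ by
\[
f_0=0,\qquad f_i=f_{i-1}+(\bar f-f_{i-1})(\zv_i)\,\bar k(\zv_i,\cdot).
\]
The reproducing property and $\bar k(\zv,\zv)=1$ give
\[
\|\bar f-f_i\|_{\bar k}^2=\|\bar f-f_{i-1}\|_{\bar k}^2-(\bar f-f_{i-1})(\zv_i)^2 .
\]
Since $\zv_i$ is independent of $f_{i-1}$, summing yields $\sum_{i=0}^{\Lambda-1}\E\|\bar f-f_i\|_{L^2}^2\leq\bar B^2$. One term is at most $\epsilon^2/36$, and Eq.~\eqref{eq:stable} applies. \qed

\subsection{Proof of Prop.~\ref{prop:all}}

Averaging first over offsets and then over signs and permutations gives $\bar k(\xv,\xv')=\kappa(\xv-\xv')$, where $\kappa=\sum_{\omv}q_{\omv}\kappa_{\omv}$.

\paragraph*{Few uploads.}
Signed permutations split $\Omega$ into $A=\binom{d+L}{L}$ orbits, one for each histogram of the values $|\omega_j|$. On an orbit $O$, the Fourier coefficients of $\kappa$ equal $q(O)/|O|\leq1/|O|$. Under $p_{\rm hist}$, the Dirichlet integral gives every histogram probability $d!\,L!/(d+L)!=1/A$. Hence $p_{\rm hist}=1/(A|O|)$ on $O$, and Lem.~\ref{lem:dom} applies with $h=\kappa$.

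\paragraph*{Many uploads.}
Use Thm.~\ref{thm:perm} below with $\eta=1/\Lambda$, and apply Lem.~\ref{lem:dom} to $h=\sum_{\omv}q_{\omv}h_{\omv}$ with $A=K^r$. Here $r=\OC(\log^6(dL\Lambda))$ and $\log K=\OC(\log(dL\Lambda))$. \qed

\section{Approximation of Cosine Permanents}\label{app:perm}

\begin{theorem}\label{thm:perm}
Let $d\geq2$, $L\geq1$ and $0<\eta\leq1/2$. There are integers
\[
M=\OC\bigl(dL\log(1/\eta)\bigr),\qquad r=\OC\bigl(\log^2(2L)\,\log^2d\,\log^2(1/\eta)\bigr)
\]
with the following property, where $K=6d(M+1)^3$. For every $\omv\in\Omega$ there is a trigonometric polynomial $h_{\omv}$ such that
\[
\sup_{\uv\in\T^d}|\kappa_{\omv}(\uv)-h_{\omv}(\uv)|\leq\eta,\qquad|\hat h_{\omv}(\nuv)|\leq K^r\,p_M^{*r}(\nuv)\quad\text{for all }\nuv\in\Z^d.
\]
\end{theorem}

We first record which functions are dominated by a few convolution steps. We then bound the permanent far from rank one, expand it near rank one, and construct a window that separates the two regions.

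\subsection{Settings and Definitions}

Since cosine is even, we may assume $0\leq\omega_i\leq L$. For a sufficiently large absolute constant $C$, set
\[
Y_*=\lceil C\log(1/\eta)\rceil\geq2,\qquad T=15Y_*,\qquad M=4dLY_* .
\]
Write $c_{ij}=\cos(\omega_iu_j)$. A row $a$ and a column $b$ define a matrix of rank at most one, together with a measure of how well it fits:
\begin{equation}\label{eq:Y}
c^{ab}_{ij}=c_{ib}c_{ab}c_{aj},\qquad Y_{ab}=\frac1d\sum_{i,j}\bigl(1-c_{ij}c^{ab}_{ij}\bigr)\geq0,\qquad\bar Y=\frac1{d^2}\sum_{a,b}Y_{ab}.
\end{equation}
All of these are functions of $\uv$.

\begin{definition}[Cost]
A trigonometric polynomial $h$ \textit{has cost $n$} if $|\hat h(\nuv)|\leq K^np_M^{*n}(\nuv)$ for all $\nuv$.
\end{definition}

\begin{lemma}\label{lem:cost}
Costs obey the following rules.
\begin{enumerate}
\item Costs add under multiplication. A linear combination of functions of cost $n$ has cost $n+n'$ if the absolute values of its coefficients sum to at most $(6d)^{n'}$. In particular, cost $n$ implies cost $n+1$.
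\item A function of one coordinate has cost $1$ if its degree is at most $M$ and the absolute values of its Fourier coefficients sum to at most one.
\item Let $\gamma(u)=1-\theta+\theta\cos(\ell u)\cos(\ell'u)$, with $0\leq\ell,\ell'\leq L$ and $1/\theta\in\{1,\dots,M\}$. For every set $J$ of coordinates, $\prod_{j\notin J}\gamma(u_j)$ has cost $1+2|J|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each parameter choice $(\ell,\ell',n)$ in Def.~\ref{def:p} has probability at least $(M+1)^{-3}$.

1. Multiplication convolves Fourier coefficients. The choice $\ell=\ell'=0$ shows that $Kp_M(\bm0)\geq6d$, so the constant $6d$ has cost $1$. The rest is the triangle inequality.

2. Let $0<|\ell|\leq M$. Given the parameters $(|\ell|,0,d)$, the vector with entry $\ell$ at position $j$ and zeros elsewhere has probability $(1-1/d)^{d-1}/(2d)\geq1/(6d)$. Thus $e^{i\ell u_j}$ has cost $1$, and rule 1 applies with $n'=0$.

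3. The function $\Gamma=\prod_j\gamma(u_j)$ is the characteristic function of a step with parameters $(\ell,\ell',1/\theta)$, so it has cost $1$. The coefficients of $\gamma$ form a symmetric probability distribution on at most five points. Hence $5\gamma^2$ has non-negative coefficients and constant coefficient at least one. The coefficients of $\prod_{j\notin J}\gamma(u_j)$ are therefore bounded by those of
\[
\prod_{j\notin J}\gamma(u_j)\prod_{j\in J}5\gamma(u_j)^2=\Gamma\prod_{j\in J}5\gamma(u_j),
\]
which has cost $1+2|J|$ by rules 1 and 2.
\end{proof}

\subsection{Decay Away from Rank One}

\begin{lemma}\label{lem:decay}
For all $\uv$, we have $|\kappa_{\omv}|\leq\exp(-(\bar Y-2)/64)$.
\end{lemma}
\begin{proof}
A \textit{block} $Q=(i,a;j,b)$ consists of two distinct rows and two distinct columns, in order. Put $\psi(Q)=\frac12|c_{ij}c_{ab}+c_{ib}c_{aj}|\in[0,1]$.

Draw blocks $Q_1,\dots,Q_{\lfloor d/2\rfloor}$ in turn, each uniformly among those whose rows and columns are still unused. In each block choose one of its two matchings by a fair coin. If $d$ is odd, match the remaining row and column. The result is a uniform permutation. Averaging over the coins first gives
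\[
|\kappa_{\omv}|\leq\E\prod_t\psi(Q_t).
\]

Let $\Phi_t=d^{-3}\sum_Q(1-\psi(Q))$, summed over the blocks available after $t$ draws. Condition on these draws, and suppose $n\geq2$ rows remain. There are at most $n^4\leq d^3n$ available blocks, so
\[
\E\,\psi(Q_{t+1})\leq1-\Phi_t/n.
\]
Let $\xi=\Phi_t-\Phi_{t+1}$. The next draw removes at most $8d^3$ blocks, and it removes any given block with probability at most $8/n$. Hence $0\leq\xi\leq8$ and $\E\xi\leq8\Phi_t/n$. Using $e^x\leq1+2x$ on $[0,1]$, we obtain
\[
\E\bigl[\psi(Q_{t+1})e^{\xi/16}\bigr]\leq\E\,\psi(Q_{t+1})+\E\,\xi/8\leq1 .
\]
No block is available at the end, so the decrements sum to $\Phi_0$. Iterating the last inequality gives $|\kappa_{\omv}|\leq e^{-\Phi_0/16}$.

It remains to compare $\Phi_0$ with $\bar Y$. Put $X=c_{ij}c_{ab}$ and $X'=c_{ib}c_{aj}$, so that $XX'=c_{ij}c_{ij}^{ab}$. Then $\psi^2\leq(1+XX')/2$, and
\[
1-\psi\geq(1-\psi^2)/2\geq(1-XX')/4.
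\]
At most $2d^3$ quadruples have $i=a$ or $j=b$, and for these $XX'\geq0$. Therefore $\bar Y\leq4\Phi_0+2$.
\end{proof}

\subsection{Expansion Near Rank One}

\begin{lemma}\label{lem:taylor}
For each $(a,b)$ there is a function $P_{ab}$ of cost $\OC(T)$ such that $|P_{ab}-\kappa_{\omv}|\leq(3d)^T$ everywhere, and $|P_{ab}-\kappa_{\omv}|\leq2^{-T}$ wherever $Y_{ab}\leq Y_*$.
\end{lemma}
\begin{proof}
Let $\Delta_{ij}=c_{ij}-c^{ab}_{ij}$. Since $|x-x'|\leq1-xx'$ for $x,x'\in[-1,1]$, we have $\sum_{i,j}|\Delta_{ij}|\leq dY_{ab}$. Expanding Eq.~\eqref{eq:kappa} in $\Delta$ gives $\kappa_{\omv}=\sum_{t=0}^dZ_t$, where
\begin{equation}\label{eq:Z}
Z_t=\frac{(d-t)!}{d!}\sum_{|I|=t}\ \sum_{\iota}\ \prod_{i\in I}\Delta_{i\iota(i)}\prod_{i\notin I}(c_{ib}c_{ab})\prod_{j\notin\iota(I)}c_{aj}.
\end{equation}
Here $I$ is a set of rows and $\iota$ runs over its injections into the columns. Define $P_{ab}=\sum_{t\leq\min\{T,d\}}Z_t$.

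Using $d!/(d-t)!\geq(d/e)^t$, we find for $t\geq1$ that
\[
|Z_t|\leq\frac{(d-t)!}{d!}\frac{(dY_{ab})^t}{t!}\leq\Bigl(\frac{e^2Y_{ab}}t\Bigr)^t.
\]
If $Y_{ab}\leq Y_*$ and $t>T$, this is at most $2^{-t}$. Summing over such $t$ proves the local bound. For all $\uv$ we have $|Z_t|\leq\binom dt2^t$, so $|P_{ab}-\kappa_{\omv}|\leq(2d+1)^T+1\leq(3d)^T$.

We now count costs in Eq.~\eqref{eq:Z} using Lem.~\ref{lem:cost}. Each $\Delta_{ij}$ has cost $\OC(1)$. The second product is a product of cosines in $u_b$ of total degree at most $2dL$, so it has cost $1$. The third has cost $1+2t$, by rule 3 with $(\ell,\ell',\theta)=(\omega_a,0,1)$. The prefactors of all terms of $P_{ab}$ sum to $\sum_{t\leq T}\binom dt\leq(d+1)^T$. The total cost is thus $\OC(T)$.
\end{proof}

\subsection{A Window of Low Cost}

We must distinguish $Y_{ab}\leq Y_*/8$ from $Y_{ab}\geq Y_*$, although $Y_{ab}$ can be of order $d$. The following lemma limits the share of $Y_{ab}$ that each row can carry, with weights that do not depend on $\uv$. Call $N:\Z^2\to[0,\infty)$ a \textit{length} if it is even and subadditive and $N(0)=0$.

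\begin{lemma}\label{lem:sens}
There is $S=\OC(\log^2(2L)\log d)$ with the following property. For any $v_1,\dots,v_d\in\{0,\dots,L\}^2$ there are integers $1\leq n_i\leq d$ with $\sum_in_i\leq dS$ such that every length $N$ satisfies
\[
N(v_i)^2\leq\frac{n_i}d\sum_{l=1}^dN(v_l)^2\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Call an index set $I$ \textit{dissociated} if no nontrivial combination of $(v_i)_{i\in I}$ with coefficients in $\{0,\pm1\}$ vanishes. Its subset sums are then distinct, so $2^{|I|}\leq(|I|L+1)^2$. Hence $|I|\leq R$ for some $R=\OC(\log2L)$.

Set $n_i=1$ when $v_i=0$. Partition the other indices into $I_1,I_2,\dots$, where each set is a maximal dissociated subset of the indices not yet used. Let $i\in I_t$ and $t'\leq t$. By maximality, or trivially if $t'=t$, the vector $v_i$ is a $\{0,\pm1\}$-combination of $(v_l)_{l\in I_{t'}}$. Subadditivity and Cauchy--Schwarz give $N(v_i)^2\leq R\sum_{l\in I_{t'}}N(v_l)^2$.

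Averaging over $t'\leq t$ shows that $n_i=\min\{d,\lceil Rd/t\rceil\}$ satisfies the claim. Finally,
\[
\sum_in_i\leq d+\sum_{t\leq d}\frac{R^2d}{t}\leq d\bigl(1+R^2(1+\log d)\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:window}
For each $(a,b)$ and $0<\beta\leq1/2$ there is a function $W_{ab}:\T^d\to[0,1]$ of cost $\OC(S\log(1/\beta))$ such that
\[
Y_{ab}\leq Y_*/8\ \Longrightarrow\ W_{ab}\geq1-\beta,\qquad\qquad Y_{ab}\geq Y_*\ \Longrightarrow\ W_{ab}\leq\beta .
\]
\end{lemma}
\begin{proof}
Apply Lem.~\ref{lem:sens} to $v_i=(\omega_i,\omega_a)$. For fixed $\uv$ and $v=(\ell,\ell')\in\Z^2$, define
\[
N(v)^2=\sum_j\bigl(1-\cos(\ell u_j)\cos(\ell u_b)\cos(\ell'u_j)\cos(\ell'u_b)\bigr)=\frac12\sum_j\E\bigl|1-e^{iv\cdot\bm t_j}\bigr|^2,
\]
where $\bm t_j=(\pm u_j\pm u_b,\ \pm u_j\pm u_b)$ has four independent random signs. For unit complex numbers, $|1-zz'|\leq|1-z|+|1-z'|$. Minkowski's inequality therefore shows that $N$ is a length. Writing $N_i=N(v_i)$ and $Y=Y_{ab}$, we have
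\begin{equation}\label{eq:sens}
\sum_iN_i^2=dY,\qquad N_i^2\leq n_iY .
\end{equation}

Let $\theta_i=1/(n_iY_*)\leq1/2$, and define
\[
E_i=\prod_j\bigl(1-\theta_i(1-c_{ij}c^{ab}_{ij})\bigr),\qquad w=\frac1{dS}\sum_in_i(1-E_i).
\]
Every factor of $E_i$ lies in $[0,1]$. Hence $w\in[0,1]$ and $1-\theta_iN_i^2\leq E_i\leq e^{-\theta_iN_i^2}$.

The lower bound on $E_i$ gives $w\leq Y/(SY_*)$. Thus $w\leq1/(8S)$ when $Y\leq Y_*/8$. When $Y\geq Y_*$, we have $\theta_iN_i^2\geq N_i^2/(n_iY)$, and the right side is at most one by Eq.~\eqref{eq:sens}. Since $1-e^{-x}\geq x/2$ on $[0,1]$, it follows that $1-E_i\geq N_i^2/(2n_iY)$. Summing gives $w\geq1/(2S)$.

To amplify this gap, take $n=\lceil24S\log(1/\beta)\rceil$ and
\[
W_{ab}=\sum_{0\leq t\leq n/(4S)}\binom ntw^t(1-w)^{n-t}.
\]
This is a binomial tail probability. The multiplicative Chernoff bounds give errors at most $e^{-n/(24S)}$ and $e^{-n/(16S)}$ in the two cases, which proves both implications.

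It remains to bound the cost. Fix $i$ and put $\zeta=c_{ib}c_{ab}$, a function of $u_b$ alone. Expanding in $\zeta$ gives
\[
E_i=\sum_{t=0}^{d-1}(1-\theta_i+\theta_i\zeta^2)\,\zeta^t\,H_t,\qquad
H_t=\theta_i^t(1-\theta_i)^{d-1-t}\sum_{|J|=t,\ b\notin J}\ \prod_{j\in J}c_{ij}c_{aj}.
\]
The $H_t$ have non-negative Fourier coefficients and sum to $\prod_{j\neq b}(1-\theta_i+\theta_ic_{ij}c_{aj})$. Since $1/\theta_i\leq dY_*\leq M$, each $H_t$ has cost $3$ by rule 3 of Lem.~\ref{lem:cost}. The factor in front of $H_t$ has degree at most $2L(d+1)\leq M$ in $u_b$, and has cost $1$ by rule 2. Thus $E_i$ has cost $5$, and both $w$ and $1-w$ have cost $\OC(1)$. The binomial coefficients sum to at most $2^n$, so $W_{ab}$ has cost $\OC(n)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:perm}}

Take $\beta=(6d)^{-T}$ in Lem.~\ref{lem:window}. Then
\begin{equation}\label{eq:WP}
|W_{ab}\,(P_{ab}-\kappa_{\omv})|\leq2^{-T}\qquad\text{everywhere.}
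\end{equation}
Where $Y_{ab}\leq Y_*$, this is the local bound of Lem.~\ref{lem:taylor}. Elsewhere the left side is at most $\beta(3d)^T=2^{-T}$. Define
\[
\bar W=\frac1{d^2}\sum_{a,b}W_{ab},\qquad h_{\omv}=\Bigl(\frac1{d^2}\sum_{a,b}W_{ab}P_{ab}\Bigr)\sum_{t=0}^{T-1}(1-\bar W)^t .
\]
Since $\bar W\sum_{t<T}(1-\bar W)^t=1-(1-\bar W)^T$, Eq.~\eqref{eq:WP} gives
\[
|h_{\omv}-\kappa_{\omv}|\leq T2^{-T}+|\kappa_{\omv}|\,(1-\bar W)^T .
\]

If $\bar Y\leq Y_*/16$, Markov's inequality shows that at least half of the pairs $(a,b)$ have $Y_{ab}\leq Y_*/8$. Then $\bar W\geq1/4$, and the last term is at most $(3/4)^T$. If $\bar Y>Y_*/16$, Lem.~\ref{lem:decay} bounds that term by $\exp(-(Y_*-32)/1024)$. For $C$ large enough, the total error is at most $\eta$ in both cases.

The function $\bar W$ has cost $\OC(ST\log d)$ and each $P_{ab}$ has cost $\OC(T)$. Hence $h_{\omv}$ has cost $\OC(ST^2\log d)$, uniformly in $\omv$. By rule 1 of Lem.~\ref{lem:cost}, one value $r$ of this order serves all $\omv$. \qed

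\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:embed}
Let $X_t=\frac{2\pi}{2t+1}\{-t,\dots,t\}$. For any states $\ket{\phi(\xv)}$ indexed by $\xv\in X_t^d$, there is a circuit with $L=4t$ such that $U(\xv)\ket0=\ket0\ket{\phi(\xv)}$ on $X_t^d$.
\end{lemma}
\begin{proof}
We use exact phase estimation. For each $j$, prepare $2t$ qubits in the uniform superposition of the strings $1^n0^{2t-n}$ with $0\leq n\leq2t$. Apply $e^{-ix_jZ/2}$ to each of these qubits. The resulting states are orthogonal for distinct $x_j\in X_t$, so a fixed unitary can read $\xv$ and prepare $\ket{\phi(\xv)}$ in a separate register. Now undo the rotations and the initial preparation. The inverse rotations are $Xe^{-ix_jZ/2}X$, so each feature is used $4t$ times.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
\textit{Fixed offsets, growing $L$.}
On $X_t^d$, the histogram of the values $|x_j|$ takes $\binom{d+t}t$ values and is unchanged by signed permutations. Let the label $y(\xv)\in\{\pm1\}$ be any function of this histogram. Use Lem.~\ref{lem:embed} with $\ket{\phi(\xv)}$ the eigenstate of $Z$ with eigenvalue $y(\xv)$. The observable $|0\rangle\langle0|\otimes Z$ reproduces the label and has Frobenius norm $\sqrt2$, which bounds the RKHS norm. Hence $\RC^\star=0$ for all orders and signs.

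Let the input be uniform on a set with one representative of each histogram, and choose their labels independently at random. With probability at least $1/2$, the test input does not occur in the training set. Its label is then independent of the prediction, and the expected loss is at least one. Some labeling therefore gives expected risk at least $1/2$.

\textit{Fixed offsets, Fourier features.}
Use the same construction with $t=1$, uniform inputs on $X_1^d$ and $y=(-1)^{\#\{j:x_j=0\}}$. Each factor of $y$ has Fourier coefficients $1/3,-2/3,-2/3$ on $\Z_3$. Every Fourier coefficient of $y$ thus has squared modulus at most $(4/9)^d$. A model with $D$ integer frequencies involves at most $2D$ characters of $\Z_3^d$, and Parseval's identity gives the bound.

\medskip
The last two items use the one-qubit kernel $k(\xv,\xv')=\cos^2(\omv\cdot(\xv-\xv')/2)$. Every function $\cos(\omv\cdot(\xv-\bm\varphi))$ has norm at most $\sqrt2$ in its RKHS, so offsets do not affect $\RC^\star$. They also use the following consequence of Bessel's inequality. Take $H$ targets that are orthogonal under a common input distribution, each of squared norm $v$. If $V$ is blind and $\dim V\leq N$, then the average of $\E\RC[V]$ over these targets is at least $v(1-N/H)$.

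\textit{Fixed order.}
Let the input be uniform on $\{0,\pi\}^d$, and let $y=\cos(\omv\cdot\xv)$ with $\omv\in\{0,1\}^d$. Signs act trivially on these inputs, so $\RC^\star=0$. The $2^d$ targets are orthonormal.

\textit{All conventions random.}
Let $n$ be the largest integer with $(4n)^n\leq d$, so that $n=\Theta(\log d/\log\log d)$. Split the coordinates into $n$ groups, each of size at least $d/(2n)$. Draw $\bm t$ uniformly from $\T^n$, and set $x_j=t_a$ for all $j$ in group $a$. For $\bm\ell\in\{1,\dots,d\}^n$, take $\omv=(\bm\ell,0,\dots,0)$ and $y=\cos(\bm\ell\cdot\bm t)$.

We have $\RC^\star(g)=0$ whenever $\sigma_a=1$ and $\pi(a)$ lies in group $a$ for all $a\leq n$. This event has probability at least $(4n)^{-n}\geq1/d$, so $\RC_\delta=0$. The $d^n$ targets are orthogonal with squared norm $1/2$. Reaching $\epsilon=1/4$ on all of them therefore requires $N\geq d^n/2$.
\end{proof}

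\end{document}
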